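# THE NUMBER OF BRANCHES NEEDED FOR COMPUTING THE POLAR DECOMPOSITION AND RELATED MATRIX FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QR-based dynamically weighted Halley (QDWH) iteration was designed to avoid pivoting. We determine how much data-dependent branching is unavoidable once rank-deficient inputs are admitted. Consider computation trees, in exact arithmetic, that return a polar factor of every real or complex $m\times n$ matrix ($m\ge n$) of norm at most one, with mixed forward-backward error at most $\epsilon<1/10$. We prove that the least number of tests in such a tree is exactly $n$. A second form of the lower bound assumes no continuity and so applies to floating point programs. The bound is attained by QDWH together with one choice among $n+1$ scalars, and for complex matrices $O(\log\log(n/\epsilon))$ iterations suffice. For small tolerances we also prove that the Hermitian eigendecomposition needs exactly $n(n-1)/2$ tests. Linear systems, the QR decomposition with nonnegative diagonal, and the sign of a complex Hermitian matrix each need exactly $n$.

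**Key words.** polar decomposition, Halley's iteration, pivoting, topological complexity, Hermitian eigenproblem, fixed point theorems

**AMS subject classifications.** 15A23, 55M30, 65F15, 65Y20

## 1. Introduction.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Every $A\in\mathbb F^{m\times n}$ with $m\ge n$ has a polar decomposition

$$A=UH,\qquad U^HU=I,\qquad H=H^H\succeq0. \tag{1.1}$$

We ask how many decisions depending on $A$ an algorithm must contain in order to compute $U$ with a small backward error.

The question comes from the QDWH iteration of Nakatsukasa, Bai, and Gygi [12]. To save communication, they replaced pivoted inversions by unpivoted QR decompositions. Given bounds on the extreme singular values, the whole schedule of their method is fixed in advance. However, zero singular values remain zero, so on a rank-deficient input the limit does not have orthonormal columns. Later work on stability brings choices back in. The analysis of Nakatsukasa and Higham [14] uses pivoted QR decompositions, and Shah's Hermitian eigensolver [16] uses random shifts. One would like to know which choices are forced by the problem itself.

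Smale [17] introduced a measure for this purpose. The *topological complexity* of a problem is the least number of tests in a computation tree that solves it. He bounded it from below for polynomial root finding by using the Schwarz genus [15]. Vassiliev [19] showed that for polynomials of prime power degree $d$ and small tolerance it equals $d-1$. For matrix factorizations, topological obstructions to a single continuous choice of factors are classical; see, for example, [6]. To our knowledge, the number of continuous choices needed has not been determined in the literature.

In this paper we obtain the following values. The inputs range over the unit ball of the 2-norm, and $\epsilon>0$ is the mixed forward-backward error defined in section 2.

| Problem | Field | Tolerance | Least number of tests |
|---|---|---|---|
| Polar decomposition | $\mathbb R,\mathbb C$ | $\epsilon<1/10$ | $n$ |
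| Sign of a Hermitian matrix | $\mathbb C$ | $\epsilon<1/10$ | $n$ |
| Hermitian eigendecomposition | $\mathbb R,\mathbb C$ | $\epsilon<1/(8n)$ | $n(n-1)/2$ |
| QR with nonnegative diagonal | $\mathbb R,\mathbb C$ | $\epsilon<1/(3\sqrt n)$ | $n$ |
| Square linear system | $\mathbb R,\mathbb C$ | $\epsilon<1/(3\sqrt n)$ | $n$ |
| Sign of a symmetric matrix | $\mathbb R$ | $\epsilon<1/10$ | between $\lceil n/2\rceil$ and $n$ |
| Thin SVD | $\mathbb R,\mathbb C$ | $\epsilon<1/(8n^2)$ | between $n(n-1)/2$ and $n(n+1)/2$ |

For the polar decomposition the transition is abrupt. With $n$ tests every accuracy can be reached, whereas with $n-1$ tests no amount of arithmetic guarantees an error below $1/10$.

This obstruction does not depend on exact arithmetic or exact singularity. We show that every stable algorithm on a sufficiently dense set of inputs has $n+1$ nearly equal inputs whose outputs are pairwise more than $1/(3n)$ apart. This resembles the lower bounds for list replicability in learning theory [3, 5]. Those bounds count unequal outputs, while ours counts outputs that are far apart.

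Our upper bounds are proved in exact arithmetic, and the last two rows of the table are not determined exactly. The lower bounds concern branching and are not lower bounds on running time.

Section 2 describes the model. Section 3 contains the lower bounds for the polar decomposition, and section 4 attains them with QDWH. Section 5 treats the other problems, and section 6 concludes. The proof of the bound for discontinuous algorithms is in Appendix A.

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. The unit ball of $\mathbb F^{m\times n}$ is $\mathcal B=\{A:\|A\|\le1\}$. The $j$th coordinate vector is $e_j$, and $E=\begin{bmatrix}I\\0\end{bmatrix}\in\mathbb F^{m\times n}$. We put $|A|=(A^HA)^{1/2}$ and $N=n(n-1)/2$. Standard facts from algebraic topology can be found in [8].

## 2. Computation trees.

### 2.1. The model.

In each problem the input set $\mathcal X$ is the unit ball of a real linear space of matrices. We call $Y$ an *$\epsilon$-solution* for $A$ if $Y$ is within $\epsilon$ of an exact solution for some $A'$ in that space with $\|A'-A\|\le\epsilon$. In particular, $\widehat U$ is an *$\epsilon$-polar factor* of $A$ if

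$$\|\widehat U-U\|\le\epsilon,\qquad \|A-UH\|\le\epsilon \tag{2.1}$$

for some $U$ with $U^HU=I$ and some $H\succeq0$. If the input and the output are each moved by at most $\delta$, an $\epsilon$-solution becomes an $(\epsilon+\delta)$-solution.

A *tree* is a finite binary tree whose internal nodes are tests on the input. Each leaf carries an output map that is continuous on the set of inputs reaching it. A tree with $t$ tests has $t+1$ leaves. It *has tolerance $\epsilon$* if it returns an $\epsilon$-solution for every $A\in\mathcal X$.

A tree is *arithmetic* if its tests are sign tests and all its quantities are formed by $+,-,\times,\div$ from stored constants and the real and imaginary parts of the input. This is Smale's setting. Our lower bounds hold for all trees, so continuous operations such as norms and extreme singular values are free. Our upper bounds are attained by arithmetic trees.

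We use only one kind of decision. Given real numbers $w_0,\dots,w_d$, split the indices into two nearly equal groups, keep a group with the larger mean, and repeat. We call this *selection*. It finds an index $j$ for which $w_j$ is at least the mean of all the numbers. Its tree has $d$ tests, of which at most $\lceil\log_2(d+1)\rceil$ are executed on any input. Hence, whenever selection attains the least number of tests, it also attains the least depth.

### 2.2. Open covers.

The next lemma is the usual link between trees and covers [17, 19], in the form that we need.

**LEMMA 2.1.** *Let $0<\epsilon<\epsilon'$.*

(a) *If a tree with $r$ leaves has tolerance $\epsilon$, then $\mathcal X$ is covered by $r$ relatively open sets, each carrying a continuous $\epsilon'$-solution.*

(b) *If $\mathcal X$ is covered by $r$ relatively open sets, each carrying a continuous $\epsilon$-solution, then some arithmetic tree with $r$ leaves has tolerance $\epsilon'$.*

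*Proof.* Put $\delta=\epsilon'-\epsilon$.

(a) Let $S$ be the set of inputs reaching a leaf, and let $Y$ be its output map. For $a\in S$ choose $0<\rho_a\le\delta$ such that $\|Y(b)-Y(a)\|\le\delta$ whenever $b\in S$ and $\|b-a\|<2\rho_a$. Let $V$ be the union of the open balls in $\mathcal X$ with centers $a$ and radii $\rho_a$. Take a locally finite partition of unity $\{\varphi_a\}$ on $V$ subordinate to these balls, and set $\widetilde Y=\sum_a\varphi_aY(a)$.

For $A\in V$, let $a$ have the largest radius among the indices with $\varphi_a(A)>0$. All these indices lie at distance less than $2\rho_a$ from $a$. Thus $\|\widetilde Y(A)-Y(a)\|\le\delta$ and $\|A-a\|\le\delta$, so $\widetilde Y(A)$ is an $\epsilon'$-solution.

(b) Take a partition of unity $\varphi_1,\dots,\varphi_r$ with compact supports in the given sets. Approximate each $\varphi_j$ within $1/(3r)$ by a polynomial $w_j$. Selection finds $j$ with $w_j(A)\ge2/(3r)$, and hence $\varphi_j(A)>0$. Return a polynomial that approximates the $j$th solution within $\delta$ on the support of $\varphi_j$. ∎

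## 3. Lower bounds.

Consider first the algorithms that return the polar factor of $A+s_jI$, for $n$ small shifts $s_1,\dots,s_n$. All of them break down at

$$A=-\operatorname{diag}(s_1,\dots,s_n),$$

where the $j$th column defeats the $j$th algorithm. We shall use one column per algorithm in general. Since the outputs depend on the input, the bad input has to be found as a fixed point.

For $\Psi\in\mathbb F^{m\times n}$ and $\mu>0$ define

$$G(\Psi,\mu)=-\Psi(\Psi^H\Psi+\mu^2I)^{-1/2}. \tag{3.1}$$

This function is continuous, and $\|G(\Psi,\mu)\|<1$.

**LEMMA 3.1.** *Let $x$ be a unit vector with $\mu=\|\Psi x\|>0$. Suppose that $\Psi x$ is a positive multiple of a vector within $2/3$ of $\widehat Ux$. Then $\widehat U$ is not a $\frac1{10}$-polar factor of $A=G(\Psi,\mu)$.*

*Proof.* By scaling we may take $\mu=1$. Put $K=(\Psi^H\Psi+I)^{1/2}$ and $y=Kx$. Then

$$K\succeq I,\qquad \|y\|=\sqrt2,\qquad \Psi x=-Ay,\qquad (I-A^HA)y=K^{-1}x .$$

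Suppose that (2.1) holds with $\epsilon=1/10$. Then $\|H^2-A^HA\|\le2\epsilon+\epsilon^2$. Since $\|(I+H)^{-1}\|\le1$,

$$\|y-Hy\|\le\|(I-H^2)y\|\le1+\sqrt2\,(2\epsilon+\epsilon^2).$$

We have $x^Hy=x^HKx\ge1$, and therefore $\operatorname{Re}x^HHy\ge-\sqrt2\,(2\epsilon+\epsilon^2)$. Using $\|U^HA-H\|\le\epsilon$, we get

$$\operatorname{Re}(\widehat Ux)^H\Psi x\le\epsilon-\operatorname{Re}x^HU^HAy\le\epsilon+\sqrt2\,(3\epsilon+\epsilon^2)<0.54. \tag{3.2}$$

On the other hand, $\|\widehat Ux\|\ge0.9$, and $\widehat Ux$ is within $2/3$ of the ray spanned by the unit vector $\Psi x$. Hence the left side of (3.2) is at least $(0.81-4/9)^{1/2}>0.6$. This is a contradiction. ∎

**THEOREM 3.2.** *The ball $\mathcal B$ cannot be covered by $n$ relatively open sets, each carrying a continuous $\frac1{10}$-polar factor. Consequently, every tree for the polar decomposition with tolerance $\epsilon<1/10$ has at least $n$ tests.*

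*Proof.* Suppose that $V_1,\dots,V_n$ form such a cover, with maps $\widehat U_1,\dots,\widehat U_n$. Some of the sets may be empty. Take a partition of unity $\varphi_1,\dots,\varphi_n$ with supports in these sets, and define

$$\Psi(A)=\sum_{j=1}^n\varphi_j(A)\,\widehat U_j(A)e_je_j^H,\qquad \mu(A)=\max_j\|\Psi(A)e_j\|. \tag{3.3}$$

Both functions are continuous on $\mathcal B$, and $\mu>0$. By Brouwer's theorem there is $A\in\mathcal B$ with $A=G(\Psi(A),\mu(A))$.

Let $j$ attain the maximum in (3.3). Then $\varphi_j(A)>0$, so $A\in V_j$ and $\Psi(A)e_j$ is a positive multiple of $\widehat U_j(A)e_j$. This contradicts Lemma 3.1. The assertion about trees follows from Lemma 2.1(a). ∎

*Remark* 1. Suppose that a randomized method has $r\ge n$ equally likely seeds, each of which gives a continuous map on $\mathcal B$. The set on which a given seed has error below $1/10$ is open. By Theorem 3.2, any $n$ seeds fail on a common input. The worst-case failure probability is therefore at least $n/r$.

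*Remark* 2. Inputs of small norm are not the cause of the obstruction. For $n\ge2$, restrict the inputs to the matrices $\operatorname{diag}(1,A)$ with $\|A\|\le1$, which have norm one. For such inputs (2.1) gives $\|U^He_1-e_1\|\le3\epsilon+\epsilon^2$. Hence, for $j\ge2$, the first entry of $\widehat Ue_j$ has modulus at most $4\epsilon+\epsilon^2<2/3$. Form $\Psi$ from these $n-1$ columns with their first entries deleted. The proof of Lemma 3.1 applies with $x$, $y$, and $\Psi x$ padded by a leading zero. Thus $n-1$ tests are needed even on these inputs.

Floating point programs are discontinuous because of rounding, so Theorem 3.2 does not apply to them directly. The next theorem does.

**THEOREM 3.3.** *Let $\delta>0$ and $\epsilon+2\delta\le1/10$. Let $\mathcal D\subseteq\mathcal B$ contain a point within $\delta$ of every point of $\mathcal B$. Let $\widehat U$ be any function that assigns an $\epsilon$-polar factor to each $A\in\mathcal D$. Then there are $A_*\in\mathcal B$ and $A_0,\dots,A_n\in\mathcal D$ such that*

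$$\|A_i-A_*\|\le2\delta,\qquad \|\widehat U(A_i)-\widehat U(A_j)\|>\frac1{3n}\quad(i\ne j). \tag{3.4}$$

For example, $\mathcal D$ may consist of the floating point matrices in $\mathcal B$. Barring underflow, one can then take $\delta=2\sqrt n\,u$, where $u$ is the unit roundoff. Another choice is the set of matrices in $\mathcal B$ with $\sigma_{\min}(A)\ge\delta$, which contains no singular input.

The difficulty in proving Theorem 3.3 is that nearby outputs form groups which can merge, split, and exchange places. There is then no consistent way to assign a column to each group. In Appendix A we overcome this by averaging over all assignments at the level of chains.

## 4. QDWH-based implementations.

We first recall the facts from [12] that we use. Let the singular values of $X_0$ lie in $[\ell_0,1]$, where $\ell_0>0$. The iteration is

$$X_{k+1}=X_k(a_kI+b_kX_k^HX_k)(I+c_kX_k^HX_k)^{-1}, \tag{4.1}$$

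with positive weights that depend only on $\ell_0$ and $k$. It preserves the singular vectors, and the singular values of $X_k$ lie in $[\ell_k,1]$. By [12, Appendix A], with $\ell=\ell_k$,

$$\ell_{k+1}=\max_{3\le a\le(2+\ell)/\ell}\ \min\left\{\frac{\ell(4a+(a-1)^2\ell^2)}{4+(a+3)(a-1)\ell^2},\ \frac{4a^{3/2}}{(a+3)^{3/2}(a-1)^{1/2}}\right\}. \tag{4.2}$$

The proof of [12, Theorem 3.1] shows that $d_k=1/\ell_k-1$ satisfies

$$d_{k+1}\le\tfrac13d_k\min\{1,d_k^2\}. \tag{4.3}$$

QDWH evaluates (4.1) through a QR decomposition of $\begin{bmatrix}\sqrt{c_k}X_k\\I\end{bmatrix}$. The result does not depend on the signs chosen in that decomposition. In an arithmetic tree the same step needs no test, because $I+c_kX_k^HX_k$ is positive definite.

The following rate is also known from the connection with Zolotarev's functions [13].

**LEMMA 4.1.** *Let $0<\ell_0,\theta\le1/10$. Then $X_k$ is within $\theta$ of the polar factor of $X_0$ for some $k=O(\log\log(1/\ell_0)+\log\log(1/\theta))$ that depends only on $\ell_0$ and $\theta$.*

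*Proof.* If $\ell=\ell_k\le1/6$, take $a=\ell^{-2/3}$ in (4.2). Then $a\ge3$ and $(a+1)\ell<1$, so both entries of the minimum are at least $\frac45\ell^{1/3}\ge\ell^{1/2}$. Hence $\ell_k>1/6$ after $O(\log\log(1/\ell_0))$ steps. By (4.3), two more steps give $d_k\le5/9$, and from then on $d_{k+1}\le d_k^3$. The error of $X_k$ is at most $1-\ell_k\le d_k$. ∎

**THEOREM 4.2.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $0<\epsilon<1/10$. The least number of tests for the polar decomposition with tolerance $\epsilon$ is exactly $n$. It is attained by an arithmetic tree that performs $O(\log n+\log\log(1/\epsilon))$ iterations (4.1).*

*Proof.* Let $p(s)=\det(E^HA+sI)$ and $s_j=j\epsilon/n$ for $0\le j\le n$. Since $p$ is monic of degree $n$,

$$\sum_{j=0}^n(-1)^{n-j}\binom nj p(s_j)=n!\,(\epsilon/n)^n .$$

It follows that $\max_j|p(s_j)|\ge(\epsilon/6)^n$. Selection among the numbers $|p(s_j)|^2$ finds $j$ with $|p(s_j)|\ge(\epsilon/6)^n/\sqrt{n+1}$.

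The matrix $X_0=(A+s_jE)/2$ has norm at most one. Its smallest singular value is at least that of its upper $n\times n$ block, and so at least the modulus of the determinant of that block. We may therefore take $\ell_0=(\epsilon/12)^n/\sqrt{n+1}$. Lemma 4.1 with $\theta=\epsilon$ gives an $\epsilon$-polar factor of $A$. The lower bound is Theorem 3.2. ∎

The shifted matrix in this proof can be exponentially ill conditioned. For complex matrices we can avoid this by iterating first and making the decision afterwards. Put

$$\gamma=3(n+1)^{3/2},\qquad z_j=e^{2\pi ij/(n+1)}\quad(0\le j\le n).$$

The next lemma is related to the resolvent estimates for contractions of Davies and Simon [4].

**LEMMA 4.3.** *Let $C\in\mathbb C^{n\times n}$ with $\|C\|\le1$, and let $p(z)=\det(I-zC)$. If $|p(z_j)|^2$ is at least the mean of $|p(z_0)|^2,\dots,|p(z_n)|^2$, then $\|(I-z_jC)^{-1}\|\le\gamma$.*

*Proof.* Write $p(z)=\sum_{k=0}^np_kz^k$. The mean equals $P^2=\sum_k|p_k|^2$, and $P\ge|p_0|=1$. For unit vectors $x,y$, let

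$$a(z)=y^H\operatorname{adj}(I-zC)\,x=\sum_{k=0}^{n-1}a_kz^k .$$

On the circle $|z|=\rho=n/(n+1)$ we have $\|(I-zC)^{-1}\|\le n+1$, and so $|a(z)|\le(n+1)|p(z)|$. Parseval's identity gives $\sum_k|a_k|^2\rho^{2k}\le(n+1)^2P^2$. Since $\rho^{-k}<3$ for $k\le n$, the Cauchy–Schwarz inequality yields

$$|a(z_j)|\le3\sqrt n\,(n+1)P\le\gamma\,|p(z_j)|.$$

Dividing by $|p(z_j)|$ proves the claim. ∎

Partition a matrix $X$ of order $m+n$ into blocks with row sizes $m,n$ and column sizes $n,m$. Define

$$U_z(X)=X_{11}+zX_{12}E\,(I-zX_{22}E)^{-1}X_{21}. \tag{4.4}$$

The algorithm below computes a Halmos dilation [7] and then applies (4.4), which is a form of the characteristic function of a contraction [18].

**Dilated QDWH algorithm:**

1. Set $\eta=\epsilon/(2\gamma)$, $\theta=\epsilon/(4\gamma^2)$, and $M=\begin{bmatrix}A&\eta I_m\\ \eta I_n&-A^H\end{bmatrix}$.
2. Run QDWH from $X_0=M/2$ with $\ell_0=\eta/2$, for the number of steps in Lemma 4.1. Call the result $X$.
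3. Select $j$ among the numbers $|\det(I-z_jX_{22}E)|^2$, $0\le j\le n$.
4. Return $\widehat U=U_{z_j}(X)$.

**THEOREM 4.4.** *Let $\mathbb F=\mathbb C$ and $0<\epsilon<1/10$. In exact arithmetic the dilated QDWH algorithm returns an $\epsilon$-polar factor of every $A\in\mathcal B$. It has $n$ tests and performs $O(\log\log(n/\epsilon))$ iterations. If $A$ and $A'$ lead to the same index $j$, then*

$$\|\widehat U(A)-\widehat U(A')\|\le2\epsilon+\frac{8\gamma^3}{\epsilon}\|A-A'\|. \tag{4.5}$$

*Proof.* Put $K=(A^HA+\eta^2I)^{1/2}$ and $K_*=(AA^H+\eta^2I)^{1/2}$. Then $M^HM=\operatorname{diag}(K^2,K_*^2)$. Hence the singular values of $M$ lie in $[\eta,2]$, and its unitary polar factor $W$ satisfies

$$W_{11}K=A,\qquad W_{21}K=\eta I. \tag{4.6}$$

Lemma 4.1 gives the iteration count and $\|X-W\|\le\theta$. We also have $\|X\|\le1$. Write $z=z_j$. By Lemma 4.3, $\|(I-zX_{22}E)^{-1}\|\le\gamma$. Since $\theta\le1/(2\gamma)$, it follows that $\|(I-zW_{22}E)^{-1}\|\le2\gamma$.

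We show that $U=U_z(W)$ has orthonormal columns. Given $x$, let $q=(I-zW_{22}E)^{-1}W_{21}x$. Then

$$W\begin{bmatrix}x\\ zEq\end{bmatrix}=\begin{bmatrix}Ux\\ q\end{bmatrix}.$$

As $W$ is unitary and $\|zEq\|=\|q\|$, we get $\|Ux\|=\|x\|$. By (4.6),

$$\|UK-A\|=\eta\,\|W_{12}E(I-zW_{22}E)^{-1}\|\le2\gamma\eta=\epsilon .$$

Now let $Y,Y'$ be contractions for which the inverses in (4.4) have norms at most $\gamma$ and $2\gamma$, respectively. Changing one block at a time gives

$$\|U_z(Y)-U_z(Y')\|\le(1+\gamma)(1+2\gamma)\|Y-Y'\|\le4\gamma^2\|Y-Y'\|. \tag{4.7}$$

In particular $\|\widehat U-U\|\le4\gamma^2\theta=\epsilon$, which proves (2.1).

For (4.5) we use Li's theorem [10]: the polar factors of nonsingular square matrices $M,M'$ differ by at most $2\|M-M'\|/(\sigma_{\min}(M)+\sigma_{\min}(M'))$. It gives $\|X-X'\|\le2\theta+\|A-A'\|/\eta$, and (4.7) completes the proof. ∎

*Remark* 3. The number $n+1$ in Theorem 3.3 cannot be increased. Over $\mathbb C$, take $\epsilon\le1/(12n)$ and $\delta\le\epsilon/(192n\gamma^3)$. Among any $n+2$ inputs within $2\delta$ of one point, two lead to the same index. By (4.5), their outputs differ by at most $1/(3n)$. Over $\mathbb R$ the same conclusion holds for sufficiently small $\delta$, because the $n+1$ output maps of Theorem 4.2 are uniformly continuous.

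Finally, we consider the cost. Step 3 requires one characteristic polynomial, which is a polynomial function of $X$ and can be obtained from a Hessenberg form in $O(n^3)$ operations. The matrix inverted in step 4 has condition number at most $2\gamma$. With the standard kernels, whose internal sign choices do not affect these quantities, the total is $O(m^3\log\log(n/\epsilon))$ operations.

## 5. Other decompositions.

### 5.1. The Hermitian sign function.

Here $\mathcal X$ is the unit ball of the Hermitian matrices of order $n$. An exact solution is a Hermitian unitary $S$ with $SA\succeq0$. Thus $S$ is a Hermitian polar factor, and $(I+S)/2$ is the projector used in spectral divide and conquer.

Over $\mathbb C$, an approximate polar factor of a Hermitian matrix needs no test, since $A+i\epsilon I$ is nonsingular. Requiring the factor to be Hermitian changes this completely.

**THEOREM 5.1.** *Let $0<\epsilon<1/10$. The least number of tests for the Hermitian sign function is exactly $n$ over $\mathbb C$. Over $\mathbb R$ it lies between $\lceil n/2\rceil$ and $n$.*

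*Proof.* Take $n+1$ distinct shifts $s_j\in(0,\epsilon/2]$. The open sets on which $A+s_jI$ is nonsingular cover $\mathcal X$, and $\operatorname{sign}(A+s_jI)$ is continuous on the $j$th set. Lemma 2.1(b) gives the upper bound.

For the lower bound we cannot use (3.3) as it stands, because $\Psi$ need not be Hermitian. We let the basis vary as well. Let $\mathcal F$ be the manifold of tuples $\Pi=(\Pi_1,\dots,\Pi_r)$ of mutually orthogonal projectors with sum $I$ and the following ranks:

- Over $\mathbb C$, take $r=n$ and all ranks equal to one.
- Over $\mathbb R$, take $r=\lceil n/2\rceil$ and all ranks equal to two, except for one rank equal to one when $n$ is odd.

In both cases $\mathcal F$ is the quotient of a compact connected Lie group by a closed subgroup containing a maximal torus. Such a quotient has positive Euler characteristic [9].

Suppose that a tree has at most $r$ leaves. By Lemma 2.1(a) there are $r$ open sets covering $\mathcal X$ with continuous $\frac1{10}$-solutions $\widehat S_j$. Taking Hermitian parts, we may assume $\widehat S_j=\widehat S_j^H$. With a subordinate partition of unity, define on $\mathcal X\times\mathcal F$

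$$\Psi=\sum_{j=1}^r\varphi_j(A)\widehat S_j(A)\Pi_j,\qquad \mu=\max_j\|\Psi\Pi_j\|>0,\qquad Z=\Psi-\Psi^H .$$

Then $\Pi_jZ\Pi_j=0$ for all $j$, and $\|Z\|\le2.2<\pi$. Consider the self-map

$$(A,\Pi)\longmapsto\Bigl(G\bigl(\tfrac12(\Psi+\Psi^H),\mu\bigr),\ (e^Z\Pi_je^{-Z})_{j=1}^r\Bigr)$$

of $\mathcal X\times\mathcal F$. It is homotopic to the identity, so its Lefschetz number is the Euler characteristic of $\mathcal F$. It therefore has a fixed point.

At a fixed point, $e^Z$ commutes with every $\Pi_j$. Since $\|Z\|<\pi$, the matrix $Z$ is the principal logarithm of $e^Z$ and also commutes with them. Thus $Z=\sum_j\Pi_jZ\Pi_j=0$, and $A=G(\Psi,\mu)$.

Choose $j$ and a unit vector $x$ in the range of $\Pi_j$ with $\|\Psi x\|=\mu$. Then $\Psi x=\varphi_j(A)\widehat S_j(A)x$ with $\varphi_j(A)>0$. This contradicts Lemma 3.1. ∎

### 5.2. The eigendecomposition and the SVD.

For Hermitian $A$, an exact solution of the eigenproblem is a unitary $Q$ with $Q^HAQ$ diagonal. For $A\in\mathbb F^{m\times n}$, an exact thin SVD is a pair $(U,V)$ with orthonormal columns such that $A=U\Sigma V^H$, where $\Sigma$ is a nonnegative diagonal matrix of order $n$. The distance between two pairs is the larger of the two distances. No ordering of the eigenvalues or singular values is required.

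**THEOREM 5.2.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$. For $0<\epsilon<1/(8n)$, the least number of tests for the Hermitian eigendecomposition is exactly $N=n(n-1)/2$. For $0<\epsilon<1/(8n^2)$, the least number for the thin SVD lies between $N$ and $N+n$.*

*Proof.* We begin with the upper bounds. Let $J$ be the tridiagonal matrix with diagonal entries $1/2$ and off-diagonal entries $1/4$, so that $0\preceq J\preceq I$. For Hermitian $A$ put

$$\kappa_A(s)=\det\bigl[e_1,\ (A+sJ)e_1,\ \dots,\ (A+sJ)^{n-1}e_1\bigr].$$

The coefficient of $s^N$ is $\det[e_1,Je_1,\dots,J^{n-1}e_1]=4^{-N}$. Hence $\kappa_A$ has degree exactly $N$ for every $A$.

If $s$ is real and $\kappa_A(s)\ne0$, then no eigenvector of $A+sJ$ is orthogonal to $e_1$. In particular, all its eigenvalues are simple. Order them increasingly and make the first entry of each unit eigenvector positive. This defines an eigenbasis that is continuous in $A$ on the open set where $\kappa_A(s)\ne0$. Any $N+1$ distinct shifts in $(0,\epsilon/2]$ give a cover, and Lemma 2.1(b) applies.

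For the SVD use the polynomial $\det(E^HA+sI)\,\kappa_{|A|}(s)$, which has degree $N+n$. Fix $s>0$. Where this polynomial is nonzero, the polar factor $U_s$ of $A+sE$ and the normalized eigenbasis $V_s$ of $|A|+sJ$ are continuous in $A$. The pair $(U_sV_s,V_s)$ is an exact SVD of $U_s(|A|+sJ)$, and

$$\|U_s(|A|+sJ)-A\|\le2s+\bigl\|\,|A|-|A+sE|\,\bigr\| .$$

The right side tends to zero with $s$, uniformly on $\mathcal B$. Thus $N+n+1$ small positive shifts give the required cover.

For the lower bounds we use the cup product argument of Schwarz [15]. Let $\mathcal M$ be the manifold of Hermitian matrices with eigenvalues $1/n,2/n,\dots,1$. It is the complete flag manifold of $\mathbb F^n$. Let $P_k(A)$ be the spectral projector for the eigenvalue $k/n$, and let $L_k$ be the line bundle formed by its ranges. Let $x_k$ be the first Stiefel–Whitney class of $L_k$ over $\mathbb R$, or its first Chern class modulo 2 over $\mathbb C$.

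By Borel's theorem [1, 2], $H^*(\mathcal M;\mathbb Z_2)$ is the quotient of $\mathbb Z_2[x_1,\dots,x_n]$ by the ideal generated by the elementary symmetric polynomials. The monomials $x_1^{i_1}\cdots x_n^{i_n}$ with $0\le i_k\le n-k$ form a basis of this ring. In particular,

$$x_1^{n-1}x_2^{n-2}\cdots x_{n-1}\ne0. \tag{5.1}$$

Suppose that an open set $V\subseteq\mathcal M$ carries a continuous $\frac1{8n}$-solution $\widehat Q$. By Weyl's inequality, the perturbed matrix has exactly one eigenvalue $\lambda$ within $1/(8n)$ of $k/n$. Its unit eigenvector $q$ satisfies $\|(A-\lambda I)q\|\le1/(8n)$, so $\|(I-P_k)q\|\le1/7$.

Consequently one column $\widehat q$ of $\widehat Q$ has $\|P_k\widehat q\|\ge1-\frac17-\frac18>\frac12$, and all other columns have $\|P_k\widehat q\|\le\frac17+\frac18<\frac12$. The index of the distinguished column is locally constant. Hence $P_k\widehat q$ is a continuous nowhere zero section of $L_k$ over $V$, and every $x_k$ vanishes on $V$.

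If $N$ such sets covered $\mathcal M$, every product of $N$ of the classes $x_k$ would vanish. This contradicts (5.1). By Lemma 2.1(a), a tree needs at least $N+1$ leaves.

For the SVD, restrict the inputs to $EA$ with $A\in\mathcal M$. If $\|A'-EA\|\le1/(8n^2)$, then $\|A'^HA'-A^2\|\le3/(8n^2)$. The eigenvalue gaps of $A^2$ are at least $3/n^2$. The same argument therefore applies to the right singular vectors. ∎

Theorem 5.2 has a consequence that one might not expect. The lower bound already holds for matrices with one fixed, well-separated spectrum. Admitting all multiple and clustered eigenvalues costs no additional test.

### 5.3. QR decompositions and linear systems.

For the QR decomposition, an exact solution is a matrix $Q$ with orthonormal columns such that $A=QR$, where $R$ is upper triangular with nonnegative diagonal. For a linear system, the input is $M=[A,\ b]\in\mathbb F^{n\times(n+1)}$ with $\|M\|\le1$, and an exact solution is any $x$ with $Ax=b$.

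**THEOREM 5.3.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $0<\epsilon<1/(3\sqrt n)$. For each of these two problems the least number of tests is exactly $n$.*

*Proof.* The upper bounds follow from Lemma 2.1(b), using $A+s_jE$ or $A+s_jI$ with $n+1$ small distinct shifts. For the lower bounds, suppose that $n$ open sets cover the inputs and carry continuous $\epsilon'$-solutions, where $\epsilon<\epsilon'<1/(3\sqrt n)$. Let $\{\varphi_j\}$ be a subordinate partition of unity.

For QR, let $\Psi$ have $j$th column $\varphi_j\widehat q_j$, where $\widehat q_j$ is the $j$th column of the $j$th solution. Brouwer's theorem gives an input with $A=-\Psi/\|\Psi\|_F$. A column of largest norm then satisfies

$$\operatorname{Re}\widehat q_j^HAe_j\le-(1-\epsilon')/\sqrt n<-2\epsilon'.$$

But the nonnegative diagonal of $R$ implies $\operatorname{Re}\widehat q_j^HAe_j\ge-2\epsilon'$.

For linear systems, let $y_j=\begin{bmatrix}\widehat x_j\\-1\end{bmatrix}$, where $\widehat x_j$ is the $j$th solution. Since $\|y_j\|\ge1$, we have $\|My_j\|\le(2\epsilon'+\epsilon'^2)\|y_j\|<\|y_j\|/\sqrt n$. Let $\Psi$ have $j$th row $\varphi_jy_j^H/\|y_j\|$. At a fixed point $M=\Psi/\|\Psi\|_F$, a row of largest norm gives $\|My_j\|\ge\|y_j\|/\sqrt n$. This is again a contradiction. ∎

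## 6. Conclusion.

An algorithm that computes a polar factor for every matrix in the unit ball, with error below $1/10$, needs $n+1$ continuous branches. QDWH with a single selection attains this number and executes at most $\lceil\log_2(n+1)\rceil$ tests on each input. For small tolerances, the Hermitian eigendecomposition needs exactly $n(n-1)/2+1$ branches.

The exact values for the SVD and for the real symmetric sign function remain open. We also do not know whether the optimal counts for the real polar decomposition and for the eigendecomposition can be attained with a polynomial sensitivity bound such as (4.5).

## Appendix A: Proof of Theorem 3.3.

### A.1. Clusters of outputs.

The convex body $\mathcal B$ is homeomorphic to a simplex. Choose a finite triangulation $T$ of it in which every simplex has diameter at most $\delta$. For each vertex $v$ choose $A_v\in\mathcal D$ within $\delta$ of $v$, and put $U_v=\widehat U(A_v)$. If $v$ is a vertex of $\sigma$, then $A_v$ is within $2\delta$ of every point of $\sigma$. Hence

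$$U_v\ \text{is a }\tfrac1{10}\text{-polar factor of every point of }\sigma. \tag{A.1}$$

Put $c=1/(3n)$. It suffices to find a simplex with $n+1$ vertices whose outputs are pairwise more than $c$ apart. Assume that there is none.

Within a simplex $\sigma$, join two vertices $v,w$ if $\|U_v-U_w\|\le c$. Call the connected components of this graph the *clusters* of $\sigma$. By our assumption there are at most $n$ clusters.

The outputs in one cluster differ by at most $2nc=2/3$. Otherwise, follow a path in the cluster between two outputs that are farther apart. The distance from the first output changes by at most $c$ at each step, so it takes a value in each interval $((2i-1)c,\,2ic]$ for $1\le i\le n$. Together with the first vertex, this gives $n+1$ outputs that are pairwise more than $c$ apart.

Let $C_\sigma$ be the subcomplex of $\sigma$ consisting of the faces whose vertices lie in a single cluster. It is a disjoint union of $k$ simplices, where $1\le k\le n$. If $\tau$ is a face of $\sigma$, then $C_\tau\subseteq C_\sigma$.

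### A.2. Averaging over the labels.

Let $L_\sigma$ be the join of $n$ copies of $C_\sigma$. Its vertices are the pairs $(v,j)$, where $v$ is a vertex of $\sigma$ and $1\le j\le n$ is a label. A set of pairs is a simplex when, for each $j$, the vertices with label $j$ lie in one cluster.

Put $L=\bigcup_\sigma L_\sigma$. Forgetting the labels defines a simplicial map $\pi:L\to T$. The symmetric group $\mathfrak S_n$ acts on $L$ by permuting the labels. We use augmented, oriented chain complexes with rational coefficients. The use of invariant chains below is in the spirit of Maxwell's fixed point theorem for symmetric products [11].

**LEMMA A.1.** *The complex of $\mathfrak S_n$-invariant chains of $L_\sigma$ is exact.*

*Proof.* Grade each simplex by its number of vertices. The chain complex of a join is then the tensor product of the chain complexes of its factors, and permutations of the factors act with the usual graded signs.

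The homology of the complex of $C_\sigma$ is $\mathbb Q^{k-1}$, concentrated in the odd degree one. By the Künneth formula, the homology of the complex of $L_\sigma$ is $(\mathbb Q^{k-1})^{\otimes n}$. A transposition acts on it as minus the exchange of the two factors. The invariant part is therefore the space of alternating tensors $\Lambda^n\mathbb Q^{k-1}$, which is zero because $k-1<n$. Over $\mathbb Q$, taking invariants of a finite group commutes with taking homology. ∎

**LEMMA A.2.** *There is a chain map $\Phi$ from the chains of $T$ to the chains of $L$ such that $\Phi(\sigma)$ is supported in $L_\sigma$ and $\pi_\#\Phi$ is the identity.*

*Proof.* Send the empty simplex to itself. Suppose that $\Phi$ has been defined, with invariant values, on the proper faces of $\sigma$. Then $\Phi(\partial\sigma)$ is an invariant cycle in $L_\sigma$. By Lemma A.1 it is the boundary of an invariant chain of $L_\sigma$, which we take as $\Phi(\sigma)$.

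The chain $\pi_\#\Phi(\sigma)$ is supported in $\sigma$ and has the same dimension, so it is a multiple of $\sigma$. By induction its boundary is $\partial\sigma$. The multiple is therefore one. ∎

### A.3. The contradiction.

Define $\Psi:L\to\mathbb F^{m\times n}$ to be affine on each simplex, with

$$\Psi(v,j)=U_ve_je_j^H .$$

At a point $y\in L_\sigma$, the $j$th column of $\Psi(y)$ is zero if the label $j$ has zero weight. Otherwise it is a positive multiple of a convex combination of vectors $U_ve_j$ from one cluster. That combination is within $2/3$ of each of these vectors, and it is nonzero because they have norm at least $0.9$. Therefore

$$\mu(y)=\max_j\|\Psi(y)e_j\|>0,$$

and $f(y)=G(\Psi(y),\mu(y))$ is continuous on $L$.

Regard $\pi$ as a map into $\mathcal B$. Suppose that $f(y)=\pi(y)$ for some $y\in L_\sigma$. Choose $j$ attaining $\mu(y)$, and choose $v$ such that $(v,j)$ has positive weight in $y$. Lemma 3.1 says that $U_v$ is not a $\frac1{10}$-polar factor of $\pi(y)\in\sigma$, contrary to (A.1). Hence $h=\pi-f$ maps $L$ into $\mathbb F^{m\times n}\setminus\{0\}$.

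Let $b$ be the fundamental chain of the ball $\mathcal B$, and let $z=\partial b$. The cycle $\Phi(z)$ is supported in the union of the complexes $L_\sigma$ with $\sigma\subseteq\partial\mathcal B$. On this union $\|\pi\|=1>\|f\|$, so the homotopy $\pi-tf$, $0\le t\le1$, avoids zero. In the reduced rational homology of $\mathbb F^{m\times n}\setminus\{0\}$ we obtain

$$h_*[\Phi(z)]=[\pi_\#\Phi(z)]=[z]\ne0 .$$

But $\Phi(z)=\partial\Phi(b)$ is a boundary in $L$, and $h$ is defined on all of $L$. Thus $h_*[\Phi(z)]=0$. This contradiction proves Theorem 3.3. ∎
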